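\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Failure Curve of Binary Fountain Codes with Full Slope or Light-Tailed Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fountain code is judged by the probability that $k+\delta$ coded bits determine all $k$ source bits. Among linear codes, the best limit as $k\to\infty$ is $\prod_{i>\delta}(1-2^{-i})$, attained by the binomial degree distribution. This paper treats binary fountain codes that need not be linear. We assume either that the limiting failure probability is at most $2^{-\delta+o(\delta)}$, or that the decoder's list at zero overhead has a bounded third moment. We prove that every such code is, near the end of decoding, asymptotically a binomial LT code with a possibly nonlinear pre-code. We deduce that its limiting success probability is at most $\exp(-2^{-\delta})$ for every fixed $\delta\ge0$. A Raptor code with $\lceil\log_2k\rceil$ nonlinear parity bits attains this bound. If the limiting failure probability is asymptotic to $2^{-\delta}$, then the best linear performance is also a sharp lower bound. Whether the upper bound holds without either assumption remains open.
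\end{abstract}

\section{Introduction}

A fountain code turns a message into an unlimited stream of coded symbols, and a receiver listens until it can decode. The sender therefore does not need to know the erasure rate. The best known examples are LT codes \cite{Luby} and Raptor codes \cite{Shokrollahi}, which place a pre-code before an LT code. Their performance under maximum-likelihood (ML) decoding is measured by the probability $\Pr(A_m^k)$ that $m=k+\delta$ received symbols determine all $k$ source symbols. An ideal fountain code would have $\Pr(A_k^k)=1$.

Wang \emph{et al.} \cite{Wang} bounded $\Pr(A_m^k)$ for an ensemble of Raptor codes by the union and Bonferroni inequalities. The binomial degree distribution was the best of those they tested, but it remained visibly short of the ideal code, and they left the optimal design as future work. L\'azaro \emph{et al.} \cite{Lazaro} extended such bounds to general linear pre-codes. For linear codes the optimum is now known. Kova\v{c}evi\'c \cite[Theorem 5.1]{Kovacevic} proved that independent and identically distributed (i.i.d.) vectors are most likely to span $\F_2^k$ when they are uniform on the nonzero vectors; see \cite{Gross} for the mean spanning time. Thus the best linear limit is $\Pi(2^{-\delta})$, where
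\begin{equation}\label{eq:Pi}
\Pi(w)=\prod_{i\ge1}\max\{1-w2^{-i},0\}.
\end{equation}

This does not tell us how close a binary code can come to the ideal one. Shannon's fully random code has success probability $(1-2^{-m})^{2^k-1}\to\exp(-2^{-\delta})$, which is larger. Small nonlinear block codes are also known to beat linear ones on the erasure channel \cite{Lin}. For nonlinear codes, however, decoding is no longer a question of rank. We know of no matching converse for $\Pr(A_m^k)$, even when distinct messages have pairwise independent coded bits.

We prove such a converse for \emph{tame} codes. These are the codes whose limiting failure probability decays at the full rate $2^{-\delta}$ on the exponential scale, together with those whose list of consistent messages at $m=k$ has a bounded third moment. The contributions are as follows.
\begin{itemize}
\item We prove a structure theorem. On the messages that are still possible near the end of decoding, every tame code acts asymptotically as a pre-code followed by uniformly random parities. No algebraic structure is assumed.
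\item We show that the limiting success probability of a tame code is at most $\exp(-2^{-\delta})$ for every $\delta\ge0$. One Raptor code with a nonlinear pre-code attains this value for all $\delta$, with expected polynomial decoding time. It follows, with no assumption, that no binary fountain code improves on this limiting curve at one overhead without losing at another.
\item We show that a code whose limiting failure probability is asymptotic to $2^{-\delta}$ has limiting success probability at least $\Pi(2^{-\delta})$. The best linear codes are therefore the worst members of this class.
\end{itemize}

Symbols are single bits throughout, and the limit $k\to\infty$ is taken with $\delta$ fixed. Several of the ideas have precedents. Constraining the correlations in a particle system by its invariance under a random evolution is in the spirit of \cite{Arguin}. The duplication step in Appendix B resembles arguments in \cite{Panchenko,Zhang}. Inequalities \eqref{eq:finlow} and \eqref{eq:finup} concern a random affine subspace meeting a set exactly once, an affine analogue of the hypercube statistics problem \cite{Alon}. They follow from standard tools, and we claim no priority for them. The main new step is the reduction of general codes to that setting.

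Section \ref{sec:model} describes the model. Section \ref{sec:analysis} proves the structure theorem and the two bounds, and gives the optimal code. Section \ref{sec:num} evaluates the bounds, and Section \ref{sec:concl} concludes.

\section{An Introduction to Nonlinear Fountain Codes}\label{sec:model}

A \emph{binary fountain code} is a probability distribution $\mu$ on functions $f:\F_2^k\to\F_2$. The message $\mathbf s$ is uniform on $\F_2^k$. The coded bits are $f_1(\mathbf s),f_2(\mathbf s),\dots$, where the $f_i$ are i.i.d.\ with law $\mu$ and known to the receiver. We allow $\mu$ itself to be drawn at random beforehand, which covers random pre-codes.

In a Raptor code, $f(\mathbf s)=\mathbf g\cdot c(\mathbf s)$ for a pre-code $c:\F_2^k\to\F_2^n$ and a random vector $\mathbf g$. The binomial degree distribution $\Omega_d=\binom nd/(2^n-1)$ makes $\mathbf g$ uniform on the nonzero vectors.

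Let $\ell_m$ be the number of messages consistent with $m$ received bits, and let $A_m^k$ be the event $\ell_m=1$. Thus a tie in ML decoding counts as a failure. For linear codes, $A_m^k$ is the full-rank event studied in \cite{Wang}.

A \emph{family} is a sequence of binary fountain codes with $k\to\infty$ whose \emph{failure curve}
\[
F(\delta)=\lim_{k\to\infty}\bigl(1-\Pr(A_{k+\delta}^k)\bigr),\qquad\delta=0,1,2,\dots,
\]
exists. Every sequence with $k\to\infty$ has such a subsequence, and $F$ is nonincreasing. A family is \emph{tame} if at least one of the following holds:
\begin{itemize}
\item[(T1)] \emph{Full slope:} $\liminf_{\delta\to\infty}F(\delta)^{1/\delta}\le1/2$.
\item[(T2)] \emph{Light-tailed lists:} $\sup_k\E[\ell_k^3]<\infty$.
\end{itemize}
Condition (T1) can be checked by a union bound. For example, if any two distinct messages have the same coded bit with probability at most $1/2$, then $F(\delta)\le2^{-\delta}$.

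We will study a code through its restrictions to small sets of messages. A \emph{local code} is a finite ordered set $V$, possibly empty, together with the law of a random function $f:V\to\F_2$ such that $f$ and $f+1$ are equally distributed. A \emph{step} draws $f$, keeps the elements on which $f$ vanishes, and equips them with the marginal of the original law. Let $P_j(V)$ be the probability that exactly one element survives $j$ steps, and $Q_j(V)$ the probability that at least two survive.

\begin{lem}\label{lem:limit}
For every family there are random local codes $V_0,V_1,\dots$ with the following properties, for all $L,\delta\ge0$.
\begin{enumerate}
\item One step applied to $V_{L+1}$ produces the law of $V_L$.
\item $\E|V_L|\le2^L$. Under (T2), also $\E|V_0|^4<\infty$.
\item $1-F(\delta)=2^\delta\,\E P_{L+\delta}(V_L)$ and $F(\delta)\ge2^\delta\,\E Q_{L+\delta}(V_L)$.
\end{enumerate}
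They are subsequential limits of the code, with a uniform bit added to $f$, restricted to the messages that match a uniformly random word of length $k-L$.
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

In a local code, write
\[
\chi_z=(-1)^{f(z)},\qquad\rho(T)=\E\prod_{z\in T}\chi_z,\qquad\rho(y,z)=\E[\chi_y\chi_z],
\]
where the expectations are over $f$. By symmetry, $\rho(T)=0$ when $|T|$ is odd. Expanding $\prod_{z\in T}(1+\chi_z)/2$ shows that a set $T$ survives one step with probability
\begin{equation}\label{eq:p}
p(T)=2^{-|T|}\sum_{S\subseteq T}\rho(S).
\end{equation}
The main results are Theorems \ref{thm:structure}, \ref{thm:lower}, \ref{thm:upper} and \ref{thm:code}.

\section{Performance Analysis of Tame Fountain Codes}\label{sec:analysis}

\subsection{Local Structure of Tame Codes}

We first exclude partial positive correlation between two messages.

\begin{lem}\label{lem:pairs}
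For a tame family, almost surely no pair in $V_L$ has $0<\rho(y,z)<1$. If $F(\delta)\to0$, then almost surely no two distinct elements have $\rho(y,z)=1$.
\end{lem}
\begin{IEEEproof}
Fix $0<\eta\le1$. Let $\pi$ be the probability that $V_L$ contains two distinct elements with $\rho(y,z)\ge\eta$. Such a pair survives each step with probability at least $(1+\eta)/4$. Lemma \ref{lem:limit} therefore gives
\[
F(\delta)\ge\pi\,4^{-L}\Bigl(\frac{1+\eta}2\Bigr)^{\delta}.
\]
Under (T1) this forces $\pi=0$ for every $\eta$. Taking $\eta=1$ proves the second assertion. The first assertion under (T2) is proved in Appendix B.
\end{IEEEproof}

\begin{thm}\label{thm:structure}
For a tame family and every $L$, the following holds almost surely. There are an integer $n$ and a map $c:V_L\to\F_2^n$ such that the random function of $V_L$ has the law of
\[
z\mapsto\mathbf g\cdot c(z)+b,
\]
with $\mathbf g\in\F_2^n$ and $b\in\F_2$ independent and uniform. If $F(\delta)\to0$, then $c$ is injective.
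\end{thm}

\begin{IEEEproof}
We show that dependent sets of messages are so few that only exact parity relations can survive many steps.

\emph{Step 1: A Bessel inequality.} Call $y$ and $z$ equivalent if $\rho(y,z)=1$, that is, if $f(y)=f(z)$ almost surely. Let $V'\subseteq V_L$ contain one element of each class. The matrix $\Gamma=(\rho(y,z))_{y,z\in V'}$ is positive semidefinite with unit diagonal. By Lemma \ref{lem:pairs}, its other entries are nonpositive. For a real vector $\mathbf a$, let $|\mathbf a|$ be its vector of absolute values. Then
\[
\mathbf a^T\Gamma\mathbf a\le2\|\mathbf a\|^2-|\mathbf a|^T\Gamma|\mathbf a|\le2\|\mathbf a\|^2.
\]
Let $\xi$ be any $\pm1$-valued function of $f$, and take $a_z=\E[\xi\chi_z]$. The Cauchy--Schwarz inequality gives $\|\mathbf a\|^2=\E[\xi\sum_za_z\chi_z]\le\sqrt2\,\|\mathbf a\|$. Hence
\begin{equation}\label{eq:bessel}
\sum_{z\in V'}\bigl(\E[\xi\chi_z]\bigr)^2\le2.
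\end{equation}

\emph{Step 2: Minimal dependencies are exact.} A \emph{circuit} is a nonempty set $T$ with $\rho(T)\ne0$ whose nonempty proper subsets all have $\rho=0$. Fix $r\ge2$ and $0<\eta<1$. Call a circuit \emph{bad} if
\[
|T|=r,\qquad|\rho(T)|\ge\eta,\qquad\rho(T)\le1-\eta.
\]
This property depends only on the marginal law on $T$, so it is unchanged while $T$ survives. By \eqref{eq:p}, a bad circuit survives a step with probability at most $2^{-r}(2-\eta)$.

A bad circuit contains no two equivalent elements. Replacing its elements by their representatives gives a bad circuit in $V'$ that survives exactly when the original does. Apply \eqref{eq:bessel} with $\xi$ equal to the product of $r-1$ of the $\chi_z$. This shows that $V'$ contains at most $2\eta^{-2}|V'|^{r-1}$ bad circuits.

Now obtain $V_L$ from $V_{L+j}$ by $j$ steps. By Markov's inequality, $|V_{L+j}|\le K2^{L+j}$ except with probability at most $1/K$. Therefore
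\begin{align*}
\Pr(V_L\text{ contains a bad circuit})
&\le\frac1K+\frac2{\eta^2}\bigl(K2^{L+j}\bigr)^{r-1}\Bigl(\frac{2-\eta}{2^r}\Bigr)^{j}\\
&=\frac1K+\frac2{\eta^2}\bigl(K2^{L}\bigr)^{r-1}\Bigl(1-\frac\eta2\Bigr)^{j}.
\end{align*}
Letting $j\to\infty$ and then $K\to\infty$ shows that this probability is zero. A union over $r$ and rational $\eta$ shows that, almost surely, every circuit of $V_L$ has $\rho(T)=1$.

\emph{Step 3: Construction of the pre-code.} Let $B\subseteq V_L$ be a maximal set containing no circuit. Every nonempty subset of $B$ has $\rho=0$, so $\mathbf g=(f(z))_{z\in B}$ is uniform on $\F_2^B$. For $z\in B$, let $c(z)$ be the corresponding unit vector.

For $z\notin B$, the set $B\cup\{z\}$ contains a circuit $T$ with $z\in T$. Since $\rho(T)=1$, we have $f(z)=\sum_{y\in T\setminus\{z\}}f(y)$ almost surely. Let $c(z)$ be the indicator vector of $T\setminus\{z\}$.

Then $f(z)=\mathbf g\cdot c(z)$ for every $z$, and adding $b$ does not change the law of $f$. The last assertion follows from Lemma \ref{lem:pairs}.
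\end{IEEEproof}

Padding $c$ with zeros leaves this law unchanged and makes $\Pr(\mathbf g=\mathbf 0)$ arbitrarily small. So the local code is a binomial LT code with pre-code $c$, to any desired accuracy.

For $S\subseteq\F_2^n$, we write $P_j(S)$ for the probability that exactly one $\mathbf z\in S$ satisfies $\mathbf{Gz}=\mathbf b$, where $\mathbf G\in\F_2^{j\times n}$ and $\mathbf b\in\F_2^j$ are independent and uniform. In Theorem \ref{thm:structure} we have $P_j(V_L)\le P_j(c(V_L))$, with equality when $c$ is injective.

\subsection{Lower Bound on the Decoding Success Probability}

The next theorem bounds the whole failure curve in terms of its behavior at large overhead.

\begin{thm}\label{thm:lower}
Suppose that a family has $\kappa=\liminf_{\delta\to\infty}2^\delta F(\delta)<\infty$. Then, for every $\delta\ge0$,
\[
\lim_{k\to\infty}\Pr(A_{k+\delta}^k)\ge\Pi(\kappa2^{-\delta}).
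\]
For $\kappa=1$ the bound is $\prod_{i>\delta}(1-2^{-i})$, which is attained by the binomial LT code.
\end{thm}

\begin{IEEEproof}
\emph{Step 1: A bound for every pre-code.} Let $\mathbf 0\in S\subseteq\F_2^n$, $N=|S|$ and $w=N2^{-j}$. We claim that
\begin{equation}\label{eq:finlow}
\Pr\bigl(\mathbf{Gz}\ne\mathbf 0\text{ for all }\mathbf z\in S\setminus\{\mathbf 0\}\bigr)\ge\Pi(w).
\end{equation}
We use induction on $N$. The cases $N=1$ and $w\ge2$ are trivial. Otherwise, let $S$ span a space $U$ of dimension $e\ge1$. Since $N\le2^e$, a random linear hyperplane of $U$ omits on average
\[
(N-1)\frac{2^{e-1}}{2^e-1}\le\frac N2
\]
points of $S$. Choose a hyperplane $U'$ that omits $N'\le N/2$ points. We have $N'\ge1$ because $S$ spans $U$.

Given the restriction of $\mathbf G$ to $U'$, the image of each omitted point is uniform. With $\alpha=N'2^{-j}\le w/2$, induction bounds the left side of \eqref{eq:finlow} from below by $\Pi(w-\alpha)(1-\alpha)$. For $w<2$ we have
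\[
-\ln\Pi(w)=\sum_{r\ge1}\frac{w^r}{r(2^r-1)}.
\]
It is therefore enough to check that $(w-\alpha)^r+(2^r-1)\alpha^r\le w^r$. The left side is convex in $\alpha$, and equality holds at $\alpha=0$ and $\alpha=w/2$. This proves \eqref{eq:finlow}.

\emph{Step 2: Averaging.} The family satisfies (T1) and $F(\delta)\to0$. So Theorem \ref{thm:structure} applies with $c$ injective. Put $N=|V_L|$ and $W=N2^{-L}$. Let $a_j$ be the probability that a uniform point of $c(V_L)$ shares its image under $\mathbf G$ with no other point, with $a_j=1$ if $N=0$. Then $P_j(V_L)=N2^{-j}a_j$, and Lemma \ref{lem:limit} gives
\[
1-F(\delta)=\E[Wa_{L+\delta}].
\]
Since $F(\delta)\to0$, $a_j\le1$ and $\E W\le1$, we must have $\E W=1$. Hence
\begin{equation}\label{eq:F}
F(\delta)=\E[W(1-a_{L+\delta})].
\end{equation}
Any two distinct nonzero binary vectors are linearly independent. The Bonferroni inequalities thus give
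\begin{equation}\label{eq:bonf}
(N-1)2^{-j}-N^24^{-j}\le1-a_j\le N2^{-j}.
\end{equation}
Multiply \eqref{eq:F} by $2^\delta$ and apply Fatou's lemma. By \eqref{eq:bonf}, we obtain $\E W^2\le\kappa+2^{-L}$.

The factors in \eqref{eq:Pi} are nonnegative, nonincreasing and convex, so $\Pi$ has these properties too. Translating each point to the origin in \eqref{eq:finlow} gives $a_{L+\delta}\ge\Pi(W2^{-\delta})$. Jensen's inequality, for the probability measure with density $W$, now yields
\[
1-F(\delta)\ge\E[W\Pi(W2^{-\delta})]\ge\Pi(2^{-\delta}\E W^2)\ge\Pi\bigl((\kappa+2^{-L})2^{-\delta}\bigr).
\]
Letting $L\to\infty$ completes the proof.
\end{IEEEproof}

\subsection{Upper Bound on the Decoding Success Probability}

\begin{thm}\label{thm:upper}
For every tame family of binary fountain codes, linear or not, and every $\delta\ge0$,
\[
\lim_{k\to\infty}\Pr(A_{k+\delta}^k)\le\exp(-2^{-\delta}).
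\]
\end{thm}

\begin{IEEEproof}
We use two standard facts about Gowers norms \cite{Gowers}, \cite[Section 11.1]{TaoVu}. Let $\mathbf y,\mathbf v_1,\dots,\mathbf v_d$ be independent and uniform in $\F_2^n$, with $d\ge1$. Put $D=2^d$, and $\mathbf y_\omega=\mathbf y+\sum_i\omega_i\mathbf v_i$ for $\omega\in\{0,1\}^d$. For a real function $u$ on $\F_2^n$, define $\|u\|=(\E\prod_\omega u(\mathbf y_\omega))^{1/D}$. Then, for any real functions $u$ and $u_\omega$,
\begin{equation}\label{eq:gowers}
\|u\|\ge|\E u(\mathbf y)|,\qquad\E\prod_\omega u_\omega(\mathbf y_\omega)\le\prod_\omega\|u_\omega\|.
\end{equation}

\emph{Step 1: A bound for every pre-code.} Let $\phi(w)=we^{-w}$ for $0\le w\le1$, and $\phi(w)=1/e$ for $w\ge1$. This function is concave and nondecreasing. We claim that, for $S\subseteq\F_2^n$, $j\ge1$ and $w=|S|2^{-j}$,
\begin{equation}\label{eq:finup}
(1-2^{-j})P_j(S)\le\phi(w).
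\end{equation}
Padding with zeros does not change $P_j(S)$, so we may take $n$ large. Set $d=n-j$. Let $P'$ be the probability that a uniform affine subspace of dimension $d$ meets $S$ exactly once. The matrix $\mathbf G$ has rank $j$ except with probability at most $2^{j-n}$. Hence $P_j(S)\le P'+2^{j-n}$.

The vectors $\mathbf v_1,\dots,\mathbf v_d$ are linearly independent with probability at least $1-2^{-j}$. In that case the points $\mathbf y_\omega$ form a uniform affine subspace. Let $u$ be the indicator of the complement of $S$, and let $t=\|u\|$. By symmetry among the indices $\omega$,
\begin{align*}
(1-2^{-j})P'&\le\Pr(\mathbf y_\omega\in S\text{ for exactly one }\omega)\\
&=D\Bigl(\E\prod_{\omega\ne0}u(\mathbf y_\omega)-t^D\Bigr)\le D\,t^{D-1}(1-t).
\end{align*}
The last inequality is \eqref{eq:gowers} with $u_0\equiv1$.

Also by \eqref{eq:gowers}, $1\ge t\ge1-|S|2^{-n}=1-w/D$. The function $t^{D-1}(1-t)$ increases up to $t=1-1/D$ and then decreases. With $w'=\min\{w,1\}$, it follows that
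\[
(1-2^{-j})P'\le w'(1-w'/D)^{D-1}.
\]
Letting $n\to\infty$ proves \eqref{eq:finup}.

\emph{Step 2: Averaging.} Take $L\ge1$ and $j=L+\delta$. Lemma \ref{lem:limit}, Theorem \ref{thm:structure}, \eqref{eq:finup} and Jensen's inequality give
\[
1-F(\delta)\le\frac{2^\delta\,\E\phi(|V_L|2^{-j})}{1-2^{-j}}\le\frac{2^\delta\phi(2^{-\delta})}{1-2^{-j}}=\frac{\exp(-2^{-\delta})}{1-2^{-L-\delta}}.
\]
Letting $L\to\infty$ completes the proof.
\end{IEEEproof}

\begin{cor}\label{cor:all}
Consider any family of binary fountain codes.
\begin{enumerate}
\item If $F(\delta_0)<1-\exp(-2^{-\delta_0})$ for some $\delta_0\ge0$, then $\E[\ell_k^3]\to\infty$, and there is $\beta>1/2$ such that $F(\delta)\ge\beta^\delta$ for all large $\delta$.
\item If (T2) holds, then either $\inf_\delta F(\delta)>0$ or $F(\delta)=\Theta(2^{-\delta})$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
In the first case, Theorem \ref{thm:upper} shows that no subsequence of the family is tame, which gives both conclusions.

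For the second, suppose that $F(\delta)\to0$. Then Theorem \ref{thm:structure} gives an injective $c$, so \eqref{eq:F} and \eqref{eq:bonf} hold as before. With $L=0$ they give $F(\delta)\le2^{-\delta}\E|V_0|^2$. Theorem \ref{thm:upper} gives a lower bound of the same order.
\end{IEEEproof}

\subsection{A Special Case That Attains the Upper Bound}

We keep the systematic pre-code and binomial degree distribution of \cite{Wang}, but make the parity bits nonlinear. Let $h=r=\lceil\log_2k\rceil$ and $n=k+h$. Identify $\F_2^k$ with the field of order $2^k$, and choose a uniformly random polynomial of degree less than $r$ over that field. Let $H(\mathbf s)$ consist of the first $h$ bits of its value at $\mathbf s$. The values of $H$ at any $r$ distinct points are independent and uniform, as in polynomial hashing \cite{Wegman}.

\begin{thm}\label{thm:code}
The Raptor code with pre-code $c(\mathbf s)=(\mathbf s,H(\mathbf s))$ and the binomial degree distribution satisfies (T1), and for every $\delta\ge0$,
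\[
\lim_{k\to\infty}\Pr(A_{k+\delta}^k)=\exp(-2^{-\delta}).
\]
It can be ML decoded in expected time polynomial in $k+\delta$.
\end{thm}

\begin{IEEEproof}
Distinct messages have the same coded bit with probability $(2^{n-1}-1)/(2^n-1)<1/2$, which gives (T1).

Let $\mathbf G$ be the received $m\times n$ LT matrix. Its law is within $m2^{-n}$ of uniform in total variation. Except with probability at most $2^{\delta-h}+2^{h-m}$, a uniform matrix has rank $m$ and its last $h$ columns are linearly independent.

Fix such a matrix. Its kernel consists of $2^{h-\delta}$ vectors $(\mathbf a,\mathbf b)\in\F_2^k\times\F_2^h$ with distinct first parts $\mathbf a$. Decoding fails exactly when some nonzero kernel vector satisfies
\[
H(\mathbf s+\mathbf a)=H(\mathbf s)+\mathbf b.
\]
Each of these events has probability $2^{-h}$, and any $r-1$ of them are independent. For each fixed $i$, the $i$th inclusion--exclusion sum therefore tends to $2^{-\delta i}/i!$. By the Bonferroni inequalities, the probability that none occurs tends to $\exp(-2^{-\delta})$.

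The decoder solves the LT equations by Gaussian elimination and tests each solution against $H$. The expected number of solutions is at most $1+2^{n-m}=O(k)$.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

Table \ref{tab} evaluates the limiting formulas; no simulation is involved. Every family with $\kappa=1$ lies between its first and last rows.

The middle row uses a single parity bit, as do the simulations in \cite{Wang}, but takes that bit from $H$. With $h=1$ and $r\to\infty$, the argument of Theorem \ref{thm:code} gives the success probability $\E[2^{-(2^C-1)}]$. Here $C$ has the limiting law of the kernel dimension of a uniform $(k+\delta)\times(k+1)$ binary matrix \cite[Chapter 3]{Kolchin}.

\begin{table}[h]
\centering
\caption{Limiting decoding success probability}\label{tab}
\begin{tabular}{lcccc}
\hline
Overhead $\delta$ & 0 & 1 & 2 & 3\\
\hline
Best linear code (lower bound for $\kappa=1$) & 0.289 & 0.578 & 0.770 & 0.880\\
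One nonlinear parity bit & 0.337 & 0.594 & 0.775 & 0.881\\
Best tame code (upper bound) & 0.368 & 0.607 & 0.779 & 0.882\\
\hline
\end{tabular}
\end{table}

At zero overhead, one nonlinear parity bit already gives more than half of the gain available to tame codes. For a receiver that first tries to decode at $m=k$, the smallest limiting mean number of extra bits is $\sum_{\delta\ge0}(1-\exp(-2^{-\delta}))\approx1.487$ among tame families. Among linear families it is about $1.607$, and for the ideal fountain code it would be zero.

\section{Conclusion}\label{sec:concl}

We determined the optimal limiting failure curve of binary fountain codes that have full slope or a bounded third list moment. Such codes are locally binomial Raptor codes, so only the pre-code matters. A short nonlinear hash is an optimal pre-code, and within this class the remaining gap to the ideal fountain code cannot be removed.

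We have not proved the upper bound for families that violate both (T1) and (T2), although we expect it to hold. The compactness argument also gives no rate of convergence in $k$. Larger alphabets need a different answer, since a random linear ternary code already succeeds at zero overhead with limiting probability about $0.560>1/e$.

\section*{Appendix A: Proof of Lemma \ref{lem:limit}}

Add an independent uniform bit to each $f_i$. This does not change $\ell_m$. Let $C_m$ be the set of messages on which the modified $f_1,\dots,f_m$ all vanish. The original coded bits partition the messages into $2^m$ classes, some possibly empty, and $C_m$ is a uniformly chosen class. The true message selects a class with probability proportional to its size. Hence, for every function $\psi$,
\begin{equation}\label{eq:bias}
\E\psi(\ell_m)=2^{m-k}\,\E\bigl[|C_m|\,\psi(|C_m|)\bigr].
\end{equation}
In particular,
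\begin{gather*}
\E|C_{k-L}|=2^L,\qquad\E|C_k|^4=\E[\ell_k^3],\\
\Pr(A_{k+\delta}^k)=2^\delta\Pr(|C_{k+\delta}|=1),\qquad
1-\Pr(A_{k+\delta}^k)\ge2^\delta\Pr(|C_{k+\delta}|\ge2).
\end{gather*}

Order $C_m$ lexicographically and equip it with the marginal of the symmetrized law $\mu$. It is then a random local code. Given $\mu$, the function $f_{m+1}$ is independent of the earlier ones, so $C_{m+1}$ is obtained from $C_m$ by one step.

The local codes of a given size form a compact set of probability vectors. Give the space of all local codes the topology of the disjoint union of these sets. Since $\E|C_{k-L}|=2^L$, the laws of $C_{k-L}$ are tight for each $L$. By a diagonal argument, along a subsequence $C_{k-L}$ converges in law to some $V_L$ for every $L$.

The probabilities of the outcomes of a step, and the resulting marginals, depend continuously on the local code. So the step operator preserves bounded continuous functions, which proves property 1. Fatou's lemma gives property 2. The functions $P_j$ and $Q_j$ are bounded and continuous, which gives property 3.

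\section*{Appendix B: Proof of Lemma \ref{lem:pairs} under (T2)}

The idea is that a partially correlated pair forces a configuration of four messages whose survival probability obeys two incompatible bounds.

Consider ordered tuples of $r\le4$ elements, with repetitions allowed. The \emph{type} of a tuple is the joint law of $f$ on its entries. Types form a compact metric space under total variation. The survival probability $p$ and the correlations are continuous functions of the type. In particular,
\begin{equation}\label{eq:small}
p(y)=\frac12,\quad p(x,y)=\frac{1+\rho(x,y)}4,\quad p(x,y,z)=\frac{1+\rho(x,y)+\rho(x,z)+\rho(y,z)}8.
\end{equation}

Let $n_L(E)$ be the expected number of $r$-tuples of $V_L$ whose type lies in $E$. Lemma \ref{lem:limit} gives $dn_L=p\,dn_{L+1}$. Thus no $n_L$ gives mass to $\{p=0\}$, and $dn_L=p^{-L}dn_0$. Call a type \emph{present} if it belongs to the support of $n_0$. The set of present types is closed and invariant under permutations of the entries. With $M=\E|V_0|^4<\infty$,
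\begin{equation}\label{eq:count}
n_L(E)\le Ma^{-L}\quad\text{if $p\ge a>0$ on all present types in $E$.}
\end{equation}
Below, $T$ denotes a tuple with one or two entries.

\emph{Claim 1. Every present type of a tuple $(T,x,z)$ satisfies}
\begin{equation}\label{eq:super}
p(T,x,z)\,p(T)\ge p(T,x)\,p(T,z).
\end{equation}

Suppose that a type has $p(T)=a$, $p(T,x)=b$, $p(T,z)=c$ and $p(T,x,z)=d$, with $ad<bc$. Choose $0<\varepsilon<\min\{a,b,c\}$ so small that
\[
\theta=\frac{(a+\varepsilon)^2(d+\varepsilon)}{(a-\varepsilon)(b-\varepsilon)(c-\varepsilon)}<1.
\]
Let $E$ be the $\varepsilon$-neighborhood of this type.

In $V_L$, consider the tuples $T$ with $|p(T)-a|\le\varepsilon$. Let $X_T$ count the $x$ with $p(T,x)\ge b-\varepsilon$, and let $Z_T$ count the $z$ with $p(T,z)\ge c-\varepsilon$. Call $T$ \emph{heavy} if
\[
X_T>K\Bigl(\frac{a+\varepsilon}{b-\varepsilon}\Bigr)^L\quad\text{or}\quad Z_T>K\Bigl(\frac{a+\varepsilon}{c-\varepsilon}\Bigr)^L.
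\]
By \eqref{eq:count}, $\E\sum_TX_T\le M(b-\varepsilon)^{-L}$, and likewise for $Z_T$. So the expected number of heavy tuples is at most $2M(a+\varepsilon)^{-L}/K$. The probability that one of them survives $L$ steps is at most $2M/K$.

Again by \eqref{eq:count}, the expected number of tuples $T$ under consideration is at most $M(a-\varepsilon)^{-L}$. Hence the expected number of surviving tuples $(T,x,z)$ with type in $E$ and $T$ not heavy is at most $MK^2\theta^L$.

It follows that $V_0$ contains a tuple with type in $E$ with probability at most $2M/K+MK^2\theta^L$. Letting $L\to\infty$ and then $K\to\infty$ gives $n_0(E)=0$. So the type is not present, which proves Claim 1.

\emph{Claim 2. Let $\sigma$ be a present type of $(T,y)$ with $p(T,y)>0$. Let $\xi$ be a real function of the bits on $T$ with $\E\xi^2>0$. Then there is a present type of $(T,y,y')$ in which both $(T,y)$ and $(T,y')$ have type $\sigma$, and}
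\begin{equation}\label{eq:copy}
p(T,y,y')\le\frac{p(T,y)^2}{p(T)},\qquad\rho(y,y')\ge\gamma:=\frac{(\E[\xi\chi_y])^2}{\E\xi^2}.
\end{equation}

Write $a=p(T)$ and $b=p(T,y)$ for the values under $\sigma$. Let $E$ be the $\varepsilon$-neighborhood of $\sigma$, for a small $\varepsilon>0$. For a tuple $T$ of $V_L$, let $Y_T$ be the set of $y$ for which $(T,y)$ has type in $E$. Then
\[
\E\sum_T|Y_T|\ge n_0(E)(b+\varepsilon)^{-L},\qquad\E\,\#\{T:Y_T\ne\emptyset\}\le M(a-\varepsilon)^{-L}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:many}
\E\sum_T|Y_T|^2\ge\frac{n_0(E)^2}{M}\,\lambda^{-L},\qquad\lambda=\frac{(b+\varepsilon)^2}{a-\varepsilon}.
\end{equation}

For nonempty $Y_T$, let $\bar\chi$ be the average of $\chi_y$ over $y\in Y_T$. The average of $\rho(y,y')$ over $Y_T\times Y_T$ equals
\[
\E\bar\chi^2\ge\frac{(\E[\xi\bar\chi])^2}{\E\xi^2}\ge\gamma_\varepsilon,
\]
where $\gamma_\varepsilon\ge0$ does not depend on $T$ or $L$, and $\gamma_\varepsilon\to\gamma$ as $\varepsilon\to0$. Since correlations are at most $1$, at least a fraction $\varepsilon/2$ of these pairs have $\rho(y,y')\ge\gamma_\varepsilon-\varepsilon$.

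Let $E'$ be the set of types of $(T,y,y')$ that satisfy this last inequality and have both marginals in $E$. By \eqref{eq:many}, $n_L(E')$ is at least a positive constant times $\lambda^{-L}$ for all $L$. By \eqref{eq:count}, $E'$ must then contain a present type with $p\le\lambda+\varepsilon$. A limit point of these types as $\varepsilon\to0$ proves Claim 2.

\emph{The contradiction.} Suppose that with positive probability $V_L$ contains a pair whose correlation lies in $(0,1)$. Then some pair type with correlation $t\in(0,1)$ is present.

Apply Claim 2 with $T=(y)$ and $\xi=1$. We obtain a present type of $(y,x,z)$ with $\rho(x,y)=\rho(z,y)=t$ and $p(y,x,z)\le(1+t)^2/8$. Claim 1 gives the reverse inequality. By \eqref{eq:small}, $\rho(x,z)=t^2$.

Apply Claim 2 again, now with $T=(x,z)$ and $\xi=\chi_x+\chi_z$. We obtain a present type of $(x,z,y,y')$ in which each of $y,y'$ has correlation $t$ with each of $x,z$. Moreover,
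\begin{equation}\label{eq:up4}
p(x,z,y,y')\le\frac{(1+t)^4}{16(1+t^2)},\qquad s:=\rho(y,y')\ge\frac{2t^2}{1+t^2}>t^2.
\end{equation}
Finally, apply Claim 1 to this type with $T=(y,y')$. By \eqref{eq:small},
\begin{equation}\label{eq:low4}
p(x,z,y,y')\ge\frac{(1+s+2t)^2}{16(1+s)}.
\end{equation}
The right side of \eqref{eq:low4} is strictly increasing in $s$ when $1+s>2t$, and hence for all $s\ge t^2$. At $s=t^2$ it equals the upper bound in \eqref{eq:up4}. Since $s>t^2$, the two bounds contradict each other. This completes the proof.

\begin{thebibliography}{99}

\bibitem{Luby} M. Luby, ``LT codes,'' in \emph{Proc. 43rd IEEE FOCS}, 2002, pp. 271--280.

\bibitem{Shokrollahi} A. Shokrollahi, ``Raptor codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 6, pp. 2551--2567, 2006.

\bibitem{Wang} P. Wang, G. Mao, Z. Lin, M. Ding, W. Liang, X. Ge, and Z. Lin, ``Performance analysis of Raptor codes under maximum-likelihood (ML) decoding,'' arXiv preprint, Jan. 2015.

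\bibitem{Lazaro} F. L\'azaro, G. Liva, G. Bauch, and E. Paolini, ``Bounds on the error probability of Raptor codes under maximum likelihood decoding,'' arXiv:1809.01515, 2018.

\bibitem{Kovacevic} M. Kova\v{c}evi\'c, ``Maximum probability of independence in transitive matroids,'' arXiv:2605.23291, 2026.

\bibitem{Gross} R. Gross, Y. Grunbaum, M. Bertuzzo, E. Yaakobi, and A. Ravagnani, ``Optimal codes for the coverage depth problem and the performance of random codes,'' arXiv:2610.07370, 2026.

\bibitem{Lin} H.-Y. Lin, S. M. Moser, and P.-N. Chen, ``Weak flip codes and their optimality on the binary erasure channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 7, 2018.

\bibitem{Arguin} L.-P. Arguin and M. Aizenman, ``On the structure of quasi-stationary competing particle systems,'' \emph{Ann. Probab.}, vol. 37, no. 3, 2009.

\bibitem{Panchenko} D. Panchenko, ``The Parisi ultrametricity conjecture,'' \emph{Ann. of Math.}, vol. 177, no. 1, pp. 383--393, 2013.

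\bibitem{Zhang} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 4, pp. 1440--1452, 1998.

\bibitem{Alon} N. Alon, M. Axenovich, and J. Goldwasser, ``On hypercube statistics,'' arXiv preprint, 2024.

\bibitem{Gowers} W. T. Gowers, ``A new proof of Szemer\'edi's theorem,'' \emph{Geom. Funct. Anal.}, vol. 11, no. 3, pp. 465--588, 2001.

\bibitem{TaoVu} T. Tao and V. H. Vu, \emph{Additive Combinatorics}. Cambridge University Press, 2006.

\bibitem{Wegman} M. N. Wegman and J. L. Carter, ``New hash functions and their use in authentication and set equality,'' \emph{J. Comput. Syst. Sci.}, vol. 22, no. 3, pp. 265--279, 1981.

\bibitem{Kolchin} V. F. Kolchin, \emph{Random Graphs}. Cambridge University Press, 1999.

\end{thebibliography}
\end{document}
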